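\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\AC}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Short proofs for vicinal mappings]
{Short proofs of the fixed point and convergence theorems
for vicinal mappings in admissible complete CAT(1) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of Kohsaka's fixed point theorem for vicinal
mappings and his $\Delta$-convergence theorem for firmly vicinal
mappings in complete $\CAT(1)$ spaces in which all distances are
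less than $\pi/2$. Both follow from the existence and uniqueness of
asymptotic centers and one lemma on lower limits, without weighted
means or $\Delta$-compactness. By an additional argument, we show
that if a vicinal mapping on such a space has a spherically bounded
orbit, then every orbit is $\Delta$-convergent to a fixed point.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we simplify the proofs of the two main results of
Kohsaka~\cite[Theorems~4.1 and~4.5]{K17}. They concern a
self-mapping $T$ of a complete $\CAT(1)$ space $X$ which is
admissible, that is, in which all distances are less than $\pi/2$.
The first says that a vicinal mapping $T$ has a fixed point exactly
when some orbit $\{T^nx\}$ is spherically bounded and satisfies
\begin{align}\label{eq:step}
 \sup_{n} d(T^nx,T^{n-1}x)<\frac{\pi}{2}.
\end{align}
The second says that if $T$ is firmly vicinal and has a fixed point,
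then every orbit is $\Delta$-convergent to a fixed point.
We prove both as stated there, starting from the definition of a
$\CAT(1)$ space.

These mappings come from convex optimization. In 2016, Kimura and
Kohsaka~\cite{KK16} associated with a proper lower semicontinuous
convex function $f$ on such a space the resolvent
\begin{align}\label{eq:resolvent}
 R_fx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\},
\end{align}
whose fixed points are the minimizers of $f$. An inequality which
they proved for $R_f$ became the definition of firm vicinality
in~\cite{K17}.

The two proofs in~\cite{K17} use different tools. For existence, one
forms weighted Ces\`aro means of the functions $\cos d(\,\cdot\,,T^nx)$,
applies a maximization theorem for their lower
limit~\cite[Theorem~4.1]{KK17}, and evaluates a telescoping sum.
For convergence, one proves a demiclosedness principle and then
applies a criterion of Kimura, Saejung, and
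Yotkaew~\cite[Proposition~3.1]{KSY} on $\Delta$-cluster points.
Behind this criterion lies $\Delta$-compactness, that is, the
existence of $\Delta$-convergent subsequences of spherically bounded
sequences~\cite[Corollary~4.4]{EF}.

In 2018, Kohsaka~\cite[Lemma~4.1]{K18} obtained both existence and
demiclosedness for metrically nonspreading mappings in Hadamard
spaces from one lemma on asymptotic centers, a method which goes
back to Edelstein~\cite{E}. This is the closest earlier argument
known to us, and our Lemma~\ref{lem:key} is modeled on it.
There the defining inequality has constant coefficients, so that
upper limits can be taken term by term. The coefficients for a
vicinal mapping vary along the orbit. Our observation is that no
averaging is needed to handle them: it suffices to pass to a
subsequence which realizes one lower limit and along which the
coefficients converge. The resulting lemma replaces both the
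Ces\`aro means and the demiclosedness principle.
We also avoid $\Delta$-compactness and the criterion of~\cite{KSY},
by comparing the asymptotic center of an orbit directly with that of
a subsequence. This comparison is a familiar variant of Opial's
argument; see~\cite{ALL,O}.

Vicinal mappings have also been studied by Kajimura and
Kimura~\cite{KaKi}, whose work we cite from memory for the idea of
writing the defining inequality with a weight function, and by
Sasaki~\cite[Section~4.1]{Sa}. We have not examined the proofs in
these two works, and our comparisons refer to~\cite{K17,K18}.

The plan of the paper is the following.
Section~\ref{sec:pre} contains the definitions and the one geometric
fact that we use, and Section~\ref{sec:lem} contains the main lemma.
In Section~\ref{sec:main}, we deduce Kohsaka's theorems; see
Theorems~\ref{thm:fpt} and~\ref{thm:conv}.
The remaining sections are not needed for these proofs.
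In Section~\ref{sec:reg}, we extend a lemma of Suzuki~\cite{Su} to
variable coefficients and show that, still in admissible complete
$\CAT(1)$ spaces, one can omit~\eqref{eq:step} from the first theorem
and replace firm vicinality by vicinality in the second; see
Theorem~\ref{thm:general}. In Section~\ref{sec:kappa}, we rescale
this result to any positive curvature bound.

\section{Preliminaries}\label{sec:pre}

In what follows, $\N$ is the set of positive integers, $(X,d)$ is a
nonempty metric space, and $\Fix(T)$ is the fixed point set of a
mapping $T\colon X\to X$. We call $X$ admissible if $d(x,y)<\pi/2$
for all $x,y\in X$. In an admissible space we write
\begin{align*}
 \ip{x}{y}=\cos d(x,y).
\end{align*}
Then $0<\ip{x}{y}\leq 1$ and
\begin{align}\label{eq:lip}
 \lvert\ip{x}{z}-\ip{y}{z}\rvert\leq d(x,y)
\end{align}
for all $x,y,z\in X$.

The space $X$ is a $\CAT(1)$ space if points at distance less than
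$\pi$ are joined by a geodesic and, for every geodesic triangle of
perimeter less than $2\pi$, the distance between two of its points
is at most the spherical distance between the corresponding points
of a comparison triangle. The latter is a triangle with the same
side lengths in the unit sphere $\Sph^2\subset\R^3$;
see~\cite[Chapter~II.1]{BH}.

The asymptotic center $\AC(\{x_n\})$ of a sequence $\{x_n\}$ in $X$
is the set of minimizers of the function
$z\mapsto\limsup_n d(x_n,z)$. The sequence is spherically bounded if
this function takes a value less than $\pi/2$. It is
$\Delta$-convergent to $p$ if every subsequence has asymptotic
center $\{p\}$.

If $X$ is admissible, we define the \emph{profile} of $\{x_n\}$ to be
the function $g\colon X\to[0,1]$ given by
\begin{align*}
 g(z)=\liminf_{n\to\infty}\ip{x_n}{z}
 =\cos\Bigl(\limsup_{n\to\infty}d(x_n,z)\Bigr).
\end{align*}
It is continuous by~\eqref{eq:lip}, its set of maximizers is
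$\AC(\{x_n\})$, and $\{x_n\}$ is spherically bounded exactly when
$\sup g>0$.

The next lemma is due to Esp\'{\i}nola and
Fern\'andez-Le\'on~\cite[Proposition~4.1]{EF}. For completeness, we
include the usual midpoint argument, which is also used
in~\cite[Theorem~4.1]{KK17}.

\begin{lemma}\label{lem:center}
 In an admissible complete $\CAT(1)$ space $X$, the asymptotic center
 of a spherically bounded sequence $\{x_n\}$ consists of exactly one
 point.
\end{lemma}

\begin{proof}
 Let $g$ be the profile of $\{x_n\}$ and put $M=\sup g>0$.
 Let $m$ be the midpoint of $y,z\in X$. In a comparison triangle for
 $x_n,y,z$, we have $\bar y+\bar z=2\cos\bigl(d(y,z)/2\bigr)\bar m$.
 Taking the scalar product with $\bar x_n$ and using the $\CAT(1)$
 inequality, we get
 \begin{align*}
  \ip{x_n}{y}+\ip{x_n}{z}\leq 2\ip{x_n}{m}\cos\frac{d(y,z)}{2},
 \end{align*}
 and hence
 \begin{align*}
  g(y)+g(z)\leq 2M\cos\frac{d(y,z)}{2}.
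 \end{align*}
 Thus a sequence $\{y_k\}$ with $g(y_k)\to M$ is a Cauchy sequence,
 and its limit maximizes $g$. By the same inequality, any two
 maximizers coincide.
\end{proof}

\section{Vicinal mappings and asymptotic centers}\label{sec:lem}

In this section, we recall the two classes of mappings and prove the
main lemma. For a self-mapping $T$ of an admissible metric space
$X$ and $x\in X$, put
\begin{align*}
 C_x=\ip{Tx}{x}\in(0,1]
 \quad\text{and}\quad
 w_x=\frac{C_x^2}{1+C_x^2}\in\Bigl(0,\frac12\Bigr].
\end{align*}
We call $T$
\begin{itemize}
 \item vicinal if, for all $x,y\in X$,
 \begin{align}\label{eq:vicinal}
  (w_x+w_y)\ip{Tx}{Ty}\geq w_x\ip{Tx}{y}+w_y\ip{x}{Ty};
 \end{align}
 \item firmly vicinal if, for all $x,y\in X$,
 \begin{align}\label{eq:firm}
  (w_xC_y+w_yC_x)\ip{Tx}{Ty}\geq w_x\ip{Tx}{y}+w_y\ip{x}{Ty}.
 \end{align}
\end{itemize}
These are the defining inequalities of~\cite[Section~3]{K17} divided
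by $(1+C_x^2)(1+C_y^2)$. As $C_x,C_y\leq 1$, the second implies the
first.

\begin{lemma}\label{lem:key}
 Let $T$ be a vicinal self-mapping of an admissible metric space $X$
 and $\{x_n\}$ a sequence in $X$ with $\inf_n C_{x_n}>0$.
 If $\{x_n\}$ and $\{Tx_n\}$ have the same profile $g$, then
 $g(Tz)\geq g(z)$ for all $z\in X$. If in addition
 $\AC(\{x_n\})=\{p\}$, then $Tp=p$.
\end{lemma}

\begin{proof}
 Put $t_n=w_{x_n}/(w_{x_n}+w_z)$, so that $C_{x_n}^2/2\leq t_n\leq 1$.
 By~\eqref{eq:vicinal},
 \begin{align*}
  \ip{Tx_n}{Tz}\geq t_n\ip{Tx_n}{z}+(1-t_n)\ip{x_n}{Tz}.
 \end{align*}
 Choose a subsequence along which the left-hand side tends to its
 lower limit $g(Tz)$ and $t_n$ tends to some $t\in(0,1]$.
 Passing to a subsequence cannot decrease a lower limit, so
 \begin{align*}
  g(Tz)\geq t\,g(z)+(1-t)\,g(Tz).
 \end{align*}
 Since $t>0$, this gives $g(Tz)\geq g(z)$. In particular, $T$ maps
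 the set $\AC(\{x_n\})$ of maximizers of $g$ into itself.
\end{proof}

\section{Existence of fixed points and convergence of orbits}
\label{sec:main}

In this section, we apply Lemma~\ref{lem:key} twice. Applied to an
orbit, it gives the fixed point theorem.

\begin{theorem}[{\cite[Theorem~4.1]{K17}}]\label{thm:fpt}
 A vicinal self-mapping $T$ of an admissible complete $\CAT(1)$
 space $X$ has a fixed point if and only if, for some $x\in X$, the
 orbit $\{T^nx\}$ is spherically bounded and
 $\sup_n d(T^nx,T^{n-1}x)<\pi/2$.
\end{theorem}

\begin{proof}
 The orbit of a fixed point has both properties. Conversely, suppose
 that $x_n=T^nx$ has both properties. Then $\inf_nC_{x_n}>0$, and
 $\AC(\{x_n\})=\{p\}$ for some $p$ by Lemma~\ref{lem:center}.
 Since $Tx_n=x_{n+1}$, the sequences $\{x_n\}$ and $\{Tx_n\}$ have the
 same profile. Hence $Tp=p$ by Lemma~\ref{lem:key}.
\end{proof}

Applied to the subsequences of an orbit, it gives the convergence
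theorem. The first paragraph of the proof is the computation
of~\cite[Lemma~3.2]{K17}.

\begin{theorem}[{\cite[Theorem~4.5]{K17}}]\label{thm:conv}
 If a firmly vicinal self-mapping $T$ of an admissible complete
 $\CAT(1)$ space $X$ has a fixed point, then, for every $x\in X$, the
 orbit $\{T^nx\}$ is $\Delta$-convergent to a fixed point of $T$.
\end{theorem}

\begin{proof}
 Put $x_n=T^nx$ and let $g$ be the profile of $\{x_n\}$.
 For $u\in\Fix(T)$, we have $C_u=1$, and~\eqref{eq:firm} for the pair
 $(x_n,u)$ reduces to
 \begin{align*}
  C_{x_n}\ip{x_{n+1}}{u}\geq\ip{x_n}{u}.
 \end{align*}
 Thus $\ip{x_n}{u}$ is nondecreasing and has a positive limit, and
 the same inequality then forces $C_{x_n}\to1$. Hence
 \begin{align}\label{eq:two}
  d(Tx_n,x_n)\to0
  \quad\text{and}\quad
  \ip{x_n}{u}\to g(u)>0\ \text{ for all }u\in\Fix(T).
 \end{align}

 Let $\{y_i\}$ be any subsequence of $\{x_n\}$ and $h$ its profile.
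 By~\eqref{eq:two}, we have $h=g>0$ on the nonempty set $\Fix(T)$, so
 $\AC(\{y_i\})=\{q\}$ for some $q$ by Lemma~\ref{lem:center}.
 Also $\inf_iC_{y_i}>0$, since $0<C_{y_i}\to1$, and $\{Ty_i\}$ has
 profile $h$ by~\eqref{eq:lip}. Thus $q\in\Fix(T)$ by
 Lemma~\ref{lem:key}. Taking the whole sequence, we see in particular
 that $g$ has a unique maximizer $p$ and that $p\in\Fix(T)$.
 Consequently,
 \begin{align*}
  g(q)=h(q)\geq h(p)=g(p),
 \end{align*}
 and so $q=p$. Every subsequence therefore has asymptotic center
 $\{p\}$.
\end{proof}

\section{Asymptotic regularity of vicinal mappings}\label{sec:reg}

The proofs of Kohsaka's theorems are now complete. In this section,
we weaken one hypothesis in each of them. We first show
that~\eqref{eq:step} holds automatically.

\begin{lemma}\label{lem:step}
 If $T$ is a vicinal self-mapping of an admissible metric space $X$,
 then
 \begin{align*}
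  d(T^nx,T^{n-1}x)\leq\max\Bigl\{d(Tx,x),\frac{\pi}{3}\Bigr\}
 \end{align*}
 for all $x\in X$ and $n\in\N$.
\end{lemma}

\begin{proof}
 Taking $y=Tx$ in~\eqref{eq:vicinal}, we get
 $(w_x+w_{Tx})C_{Tx}\geq w_x$. If $C_{Tx}\leq C_x$, then
 $w_{Tx}\leq w_x$ and hence $C_{Tx}\geq1/2$. So
 $C_{Tx}\geq\min\{C_x,1/2\}$ for every $x\in X$, and the assertion
 follows by induction.
\end{proof}

Suzuki~\cite[Lemma~11]{Su} showed that a bounded nonnegative double
sequence $E$ which vanishes on the diagonal and
satisfies~\eqref{eq:array} below with constant $b_n>0$ has
$E(n,n+1)\to0$. Kohsaka~\cite[Lemma~4.6]{K18} applied this to
metrically nonspreading mappings. The following proof allows $b_n$ to
vary. As in Lemma~\ref{lem:key}, we pass to a subsequence which
realizes an extreme limit.

\begin{lemma}\label{lem:regular}
 If $T$ is a vicinal self-mapping of an admissible metric space $X$,
 then $d(T^{n+1}x,T^nx)\to0$ for all $x\in X$.
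\end{lemma}

\begin{proof}
 Put $x_n=T^nx$ and $b_n=w_{x_n}$. Then $b_n\leq1/2$, and
 $\inf_nb_n>0$ by Lemma~\ref{lem:step}. For $m\leq n$, put
 \begin{align*}
  E(m,n)=1-\ip{x_m}{x_n}
  \quad\text{and}\quad
  D(m,n)=\sum_{m\leq k<n}b_k.
 \end{align*}
 For $m<n$, inequality~\eqref{eq:vicinal} gives
 \begin{align}\label{eq:array}
  (b_m+b_n)E(m+1,n+1)\leq b_mE(m+1,n)+b_nE(m,n+1).
 \end{align}
 Fix $\varepsilon>0$ and put
 \begin{align*}
  G=E-\varepsilon\sqrt{D}
  \quad\text{and}\quad
  L=\limsup_{m\to\infty}\,\sup_{n\geq m}G(m,n)\in[0,1].
 \end{align*}

 Suppose that $L>0$. Choose $m_j\leq n_j$ with $m_j\to\infty$ and
 $0<G(m_j+1,n_j+1)\to L$. Positivity implies that $m_j<n_j$ and
 $D(m_j+1,n_j+1)\leq\varepsilon^{-2}$. Passing to a subsequence, we
 may assume that
 \begin{align*}
  b_{m_j}\to\alpha>0,\quad b_{n_j}\to\beta>0,
  \quad\text{and}\quad D(m_j+1,n_j+1)\to s.
 \end{align*}
 Then $D(m_j+1,n_j)\to s-\beta\geq0$ and $D(m_j,n_j+1)\to s+\alpha$.
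 Along each of these last two sequences of pairs, the upper limit of
 $G$ is at most $L$. Hence~\eqref{eq:array} yields
 \begin{align*}
  (\alpha+\beta)\bigl(L+\varepsilon\sqrt{s}\bigr)
  \leq\alpha\bigl(L+\varepsilon\sqrt{s-\beta}\bigr)
  +\beta\bigl(L+\varepsilon\sqrt{s+\alpha}\bigr).
 \end{align*}
 Since $(\alpha+\beta)s=\alpha(s-\beta)+\beta(s+\alpha)$, this
 contradicts the strict concavity of the square root.

 Thus $L=0$. As $D(n,n+1)\leq1$, we obtain
 $\limsup_nE(n,n+1)\leq\varepsilon$. Since $\varepsilon$ was
 arbitrary, $\ip{x_n}{x_{n+1}}\to1$.
\end{proof}

These two lemmas give a common strengthening of
Theorems~\ref{thm:fpt} and~\ref{thm:conv}.

\begin{theorem}\label{thm:general}
 A vicinal self-mapping $T$ of an admissible complete $\CAT(1)$ space
 $X$ has a fixed point if and only if it has a spherically bounded
 orbit. In this case, every orbit is $\Delta$-convergent to a fixed
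 point of $T$.
\end{theorem}

\begin{proof}
 The equivalence follows from Theorem~\ref{thm:fpt} and
 Lemma~\ref{lem:step}. For $y=u\in\Fix(T)$,
 inequality~\eqref{eq:vicinal} reduces to $\ip{Tx}{u}\geq\ip{x}{u}$.
 Together with Lemma~\ref{lem:regular}, this gives~\eqref{eq:two} for
 every orbit. The second paragraph of the proof of
 Theorem~\ref{thm:conv} does not use~\eqref{eq:firm}, so it applies
 without change.
\end{proof}

Let $X$ be an admissible complete $\CAT(1)$ space and
$f\colon X\to(-\infty,\infty]$ a proper lower semicontinuous function
which is convex along geodesics. By~\cite[Theorems~4.2 and~4.6]{KK16},
formula~\eqref{eq:resolvent} defines a self-mapping $R_f$ of $X$ which
satisfies~\eqref{eq:firm} and whose fixed points are the minimizers
of $f$. Theorem~\ref{thm:general} therefore
gives~\cite[Corollary~4.8]{K17} without condition~\eqref{eq:step}.

\begin{corollary}\label{cor:convex}
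 A proper lower semicontinuous convex function $f$ on an admissible
 complete $\CAT(1)$ space has a minimizer if and only if $R_f$ has a
 spherically bounded orbit. In this case, every orbit of $R_f$ is
 $\Delta$-convergent to a minimizer of $f$.
\end{corollary}

\section{The case of $\CAT(\kappa)$ spaces with $\kappa>0$}
\label{sec:kappa}

Let $\kappa>0$. A metric space $(X,d)$ is a $\CAT(\kappa)$ space
exactly when $(X,\sqrt{\kappa}\,d)$ is a $\CAT(1)$ space, and a mapping
is $\kappa$-vicinal in the sense of~\cite[Section~5]{K17} exactly when
it is vicinal for the metric $\sqrt{\kappa}\,d$. Rescaling affects
neither completeness nor asymptotic centers. Hence
Theorem~\ref{thm:general} has the following consequence, which
contains~\cite[Corollaries~5.1 and~5.2]{K17}.

\begin{corollary}\label{cor:kappa}
 Let $\kappa>0$ and let $T$ be a $\kappa$-vicinal self-mapping of a
 complete $\CAT(\kappa)$ space $X$ in which all distances are less
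 than $\pi/(2\sqrt{\kappa})$. Then $T$ has a fixed point if and only if
 \begin{align*}
  \limsup_{n\to\infty}d(T^nx,y)<\frac{\pi}{2\sqrt{\kappa}}
 \end{align*}
 for some $x,y\in X$. In this case, every orbit is $\Delta$-convergent
 to a fixed point of $T$.
\end{corollary}

\end{document}
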